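# The cost of the restart criterion in the OPRP and OHS conjugate gradient methods, and how far it can be relaxed

Claude

*Autonomous unpublished manuscript*

**Keywords:** Conjugate gradient methods; Restarts; Lower bounds; Strong Wolfe line search; Global convergence

## Abstract

Yousif et al. (2022) made the Polak–Ribière–Polyak and Hestenes–Stiefel methods globally convergent by restarting them unless $|\beta_k|<\mu\|g_k\|^2/\|d_{k-1}\|^2$. We determine the cost of this criterion for $\mu>1$. On strictly convex quadratics with exact line search and condition number at most $\kappa$, where $\kappa\ge150\mu$, the worst-case number of iterations has exact order $(\kappa/\sqrt\mu)\log(1/\varepsilon)$. Thus no constant $\mu$ preserves the classical $\sqrt\kappa$ bound.

We then replace $\mu$ by a prescribed nondecreasing sequence $\mu_k>1$ and add a descent test. The $\sqrt\kappa$ bound is recovered if and only if $\inf\mu_k/k^2>0$. Under the strong Wolfe line search with decrease parameter at most $1/2$, global convergence for all functions with Lipschitz gradient and bounded level sets holds if and only if $\sum\mu_k^{-1/2}=\infty$. The counterexample has three variables. Among the thresholds $\mu k^p$, only $p=2$ has both properties.

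## 1. Introduction

Consider the unconstrained problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ has a continuous gradient $g$. A conjugate gradient (CG) method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1.2}$$

with $g_k=g(x_k)$. The strong Wolfe line search accepts a step length $\alpha_k>0$ when

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{1.3}$$

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|,\tag{1.4}$$

where $0<\delta<\sigma<1$. With $y_k=g_{k+1}-g_k$, the HS coefficient (Hestenes and Stiefel, 1952) and the PRP coefficient (Polak and Ribière, 1969; Polyak, 1969) are

$$\beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad\beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}.$$

On a strictly convex quadratic with condition number $\kappa$, both methods with exact line search reach relative accuracy $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations. On nonconvex functions they can fail (Powell, 1984; see also Dai, 2002; Diao, 2026).

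Several safeguards are known. Shanno (1985) restarts by an angle test. Gilbert and Nocedal (1992) use nonnegative coefficients together with sufficient descent. Chan–Renous-Legoubin and Royer (2022) derive nonconvex complexity bounds from a restart condition. Rates for the unrestarted PRP method on strongly convex functions are given by Das Gupta et al. (2023).

Extending Yousif (2020), Yousif et al. (2022) proved sufficient descent and global convergence whenever $|\beta_k|\le\mu\|g_k\|^2/\|d_{k-1}\|^2$ and $\sigma<1/(4\mu)$. Their OPRP and OHS methods enforce this criterion by restarting. They suggested that these methods approximate PRP and HS well when $\mu$ is large, and ran their experiments with $\mu=10$.

In this paper we ask how much speed the criterion removes, and whether it can be weakened enough to restore that speed. Fix a sequence $1<\mu_1\le\mu_2\le\cdots$, let $\hat\beta_k$ be either $\beta_k^{PRP}$ or $\beta_k^{HS}$, and set

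$$\beta_k=\begin{cases}\hat\beta_k,&\text{if }|\hat\beta_k|<\mu_k\dfrac{\|g_k\|^2}{\|d_{k-1}\|^2}\ \text{ and }\ \hat\beta_kg_k^Td_{k-1}\le\frac12\|g_k\|^2,\\[2mm]0,&\text{otherwise.}\end{cases}\tag{1.5}$$

The second test ensures

$$g_k^Td_k\le-\tfrac12\|g_k\|^2.\tag{1.6}$$

This test is redundant under exact line search. By Theorem 2.2 of Yousif et al. (2022) and its proof, it is also redundant when $\mu_k\equiv\mu$ and $\sigma<1/(4\mu)$. Hence (1.5) contains OPRP and OHS. All results below hold for both choices of $\hat\beta_k$. We write

$$r_k=\frac{\|d_k\|}{\|g_k\|},\qquad S_N=\sum_{k=1}^N\mu_k^{-1/2}.$$

Our examples draw on two earlier lines of work. The first concerns CG restarted every $s$ steps, whose periodic orbits on between $s+1$ and $2s$ eigenvalues go back to Forsythe (1968); see Colbrook et al. (2026) for the current theory. Here the orbit itself decides when to restart, and we construct slow orbits that trigger the test at prescribed times. The second is the idea of Powell (1984) and Dai (2002) of moving back and forth near a line. In their examples $r_k$ grows geometrically, so a polynomial threshold would interrupt the motion. Our example adapts to any threshold with $S_\infty<\infty$.

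Section 2 treats quadratics, and Section 3 characterizes global convergence. Section 4 combines the two and singles out $\mu_k=\mu k^2$. Section 5 gives a small example.

## 2. Lower bounds on quadratic functions

In this section $f$ is a quadratic with positive definite Hessian $A$, and the line search is exact. Such steps satisfy (1.3)–(1.4) whenever $\delta\le1/2$. Put

$$E_k=2(f(x_k)-\min f)=g_k^TA^{-1}g_k,$$

with $E_k=0$ after termination. Let $\mathcal N(\kappa,\varepsilon)$ be the least $N$ such that $E_N\le\varepsilon E_0$ in every dimension, for every $A$ with condition number at most $\kappa$ and every $x_0$.

Call the steps between consecutive restarts a *cycle*. Within a cycle the method is linear CG. Number the iterates of a cycle from $0$, including its endpoint. We use the following standard facts (Nocedal and Wright, 2006, Section 5.1). The gradients are mutually orthogonal, the steps are $A$-conjugate, each gradient is orthogonal to the earlier steps, and $\hat\beta_j=\|g_j\|^2/\|g_{j-1}\|^2$. Moreover,

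$$E_j\le4e^{-4j/\sqrt\kappa}E_0.\tag{2.1}$$

With $M_j=\sum_{i\le j}\|g_i\|^{-2}$, the directions and gradients of a cycle therefore satisfy

$$r_j^2=1+\beta_jr_{j-1}^2=\|g_j\|^2M_j,\qquad g_i^TA^{-1}g_j=E_{\max(i,j)}.\tag{2.2}$$

By (1.5), a restart occurs at iteration $k$ exactly when $r_{k-1}^2\ge\mu_k$.

Let CG($s$) denote linear CG restarted every $s$ steps. Since $\mu_k$ is nondecreasing, method (1.5) produces the same points $x_0,\dots,x_N$ as CG($s$) if every cycle of CG($s$) satisfies

$$r_j^2<\mu_{j+1}\quad(0\le j\le s-2),\qquad r_{s-1}^2\ge\mu_N.\tag{2.3}$$

### 2.1. A constant threshold

We begin with the upper bound that our examples will match.

**Lemma 2.1:** *If $A$ has condition number at most $\kappa$, then $r_k^2\le\kappa$ for all $k$. If also $\mu_k\equiv\mu$, then*

$$E_{k+\lceil\sqrt\mu\rceil}\le(1+\mu/\kappa)^{-1}E_k.\tag{2.4}$$

**Proof:** Scale $f$ so that the spectrum of $A$ lies in $[1,\kappa]$. Work within one cycle, with $g_j\neq0$. For $v=\sum_{l\le j}g_l/\|g_l\|^2$, (2.2) gives

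$$E_jM_j^2\le v^TA^{-1}v\le\|v\|^2=M_j.$$

Thus $M_j\le1/E_j$, and $r_j^2\le\|g_j\|^2/E_j\le\kappa$.

For $i<j$, let $u=\sum_{l=i}^{j-1}(-1)^l(x_{l+1}-x_l)$. Conjugacy gives $u^TAu=E_i-E_j$. The vector $Au$ is a combination of $g_i,\dots,g_j$ with coefficients $\pm1$ or $\pm2$. Hence

$$\sum_{l=i}^j\|g_l\|^2\le\|Au\|^2\le\kappa(E_i-E_j).$$

Using $M_j\le1/E_j$, the Cauchy–Schwarz inequality and (2.2), we obtain

$$\frac{E_i}{E_j}\ge1+\frac{M_j}\kappa\sum_{l=i}^j\|g_l\|^2\ge1+\frac{\max\{(j-i)^2,\ r_{j-1}^2\}}\kappa.$$

Any $\lceil\sqrt\mu\rceil$ consecutive steps either lie in one cycle or include the last step of a cycle, where $r_{j-1}^2\ge\mu$. Both cases give (2.4). ∎

The next lemma prescribes the gradient norms in a cycle approximately and makes the cycle repeat. Its matrix is that of a string carrying point masses $w_j$.

**Lemma 2.2:** *Let $s\ge2$, and let $w_0,\dots,w_s$ be positive with $w_j=w_{s-j}$. Put*

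$$W_j=\sum_{i\le j}w_i,\qquad H=W_s\sum_{j=0}^s\frac1{w_j}.$$

*For every $\kappa\ge10H$ there are a quadratic in $s+1$ variables with condition number at most $\kappa$ and a starting point such that every cycle of CG($s$) satisfies*

$$\frac{W_j}{2w_j}\le r_j^2\le\frac{W_j}{w_j}\qquad(0\le j<s)\tag{2.5}$$

*and multiplies $E$ by at least $e^{-5H/\kappa}$.*

**Proof:** Put $l_j=2/w_j+2/w_{j+1}$. Define a symmetric tridiagonal matrix $K$ by

$$v^TKv=\sum_{j=0}^{s-1}\frac{(\phi_{j+1}-\phi_j)^2}{l_j},\qquad\text{where }v_j=\sqrt{w_j}\,\phi_j.$$

By Cauchy–Schwarz, the $j$th term is at most $(v_j^2+v_{j+1}^2)/2$, so $0\preceq K\preceq I$. With $\tau=1/(\kappa-1)$, the matrix $A=K+\tau I$ has condition number at most $\kappa$.

Now take the vector $v$ given by

$$\phi_0=1,\qquad\phi_{j+1}=\phi_j+\tau l_j\sum_{i\le j}w_i\phi_i.$$

Then $(Av)_j=0$ for $j<s$. Let $e_0,\dots,e_s$ be the coordinate vectors, and start from $g_0=e_0/v_0$. For $j\le s$, the $j$th Krylov space is spanned by $e_0,\dots,e_{j-1}$. Thus $g_j$ is a multiple of $e_j$, and $v^T(g_j-g_0)=(Av)^T(x_j-x_0)=0$. It follows that

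$$g_j=\frac{e_j}{v_j}\quad(j\le s),\qquad r_j^2=\frac{\sum_{i\le j}w_i\phi_i^2}{w_j\phi_j^2}\quad(j<s).$$

The numbers $\phi_j$ increase, so $\phi_{j+1}\le(1+\tau l_jW_j)\phi_j$. Symmetry gives $l_j=l_{s-1-j}$ and $W_j+W_{s-1-j}=W_s$. Therefore $\sum l_jW_j=\frac12W_s\sum l_j\le2H$, and

$$\phi_s^2\le e^{4\tau H}\le e^{5H/\kappa}<2.$$

This proves (2.5) in the first cycle.

Reversing the order of the coordinates preserves $A$ and maps $g_0/\phi_s$ to $g_s$. Each cycle is therefore a scaled mirror image of the preceding one, and multiplies $E$ by $\phi_s^{-2}$. ∎

**Theorem 2.1:** *Let $\mu_k\equiv\mu>1$, $\kappa\ge150\mu$ and $0<\varepsilon\le1/2$. Then OPRP and OHS with exact line search satisfy*

$$\frac1{250}\,\frac\kappa{\sqrt\mu}\log\frac1\varepsilon\ \le\ \mathcal N(\kappa,\varepsilon)\ \le\ 4\,\frac\kappa{\sqrt\mu}\log\frac1\varepsilon.$$

*One quadratic in at most $\max\{3,\sqrt\mu+1\}$ variables, with one starting point, gives the lower bound for all $\varepsilon$.*

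**Proof:** By (2.4),

$$\mathcal N(\kappa,\varepsilon)\le\lceil\sqrt\mu\rceil\left\lceil\frac{\log(1/\varepsilon)}{\log(1+\mu/\kappa)}\right\rceil\le2\sqrt\mu\cdot\frac{2\kappa}\mu\log\frac1\varepsilon.$$

For the lower bound, take $s=\lfloor\sqrt\mu\rfloor$ if $\mu\ge25$, and $s=2$ otherwise. In both cases $s\ge\frac25\sqrt\mu$. Apply Lemma 2.2 with

$$w_1=w_{s-1}=\frac s{4\mu},\qquad w_j=1\ \text{ for all other }j.$$

If $s=2$, then $H=4\mu+5+1/\mu$. If $s\ge5$, then $H\le s(s+8\mu/s)$. Thus $H\le10\mu$, and the lemma applies.

Since $W_{s-1}\ge s/2$, (2.5) gives $r_{s-1}^2\ge\mu$. Also $r_0^2=1<\mu$. When $s\ge5$, we have $r_1^2\le1+4\mu/s<\mu$ and $r_j^2\le s<\mu$ for $2\le j\le s-2$. So (2.3) holds for every $N$, and

$$E_N\ge E_0\exp\left(-\frac{50\mu}\kappa\left\lceil\frac Ns\right\rceil\right).$$

If $E_N\le\varepsilon E_0$, then $\lceil N/s\rceil\ge X$, where $X=\kappa\log(1/\varepsilon)/(50\mu)>2$. Hence $N>s(X-1)\ge sX/2$, which gives the stated bound. ∎

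### 2.2. A growing threshold

A slowly growing threshold may interrupt the first cycles of the preceding example. We therefore need a second family, in which $r_j$ stays close to $1$ until the last step. Its spectrum is the preimage of two values under a polynomial, a device familiar from periodic Jacobi matrices.

**Lemma 2.3:** *There is a constant $C_1$, depending only on $\mu_1$, with the following property. Let $s\ge4$, let $R$ be sufficiently large in terms of $s$ and $\mu_1$, and let $\kappa>C_1R$. Then there are a quadratic in $2s$ variables with condition number at most $\kappa$ and a starting point such that every cycle of CG($s$) satisfies*

$$r_j^2<\mu_1\quad(0\le j\le s-2),\qquad r_{s-1}^2>R,\tag{2.6}$$

*and multiplies $E$ by $(1-C_1R/\kappa)^2$.*

**Proof:** *Step 1: one cycle.* Put $b=1-1/\mu_1$. Let $T$ be the symmetric tridiagonal matrix of order $s-2$ with diagonal $(1+b,\dots,1+b,b)$ and off-diagonal entries $-\sqrt b$. Its largest eigenvalue $t$ lies in $[1+b,4]$.

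Let $J$ be the symmetric tridiagonal matrix with indices $0,\dots,s-1$ whose diagonal and off-diagonal are

$$(1,\ 1+b,\dots,1+b,\ b+1/R,\ t),\qquad(-\sqrt b,\dots,-\sqrt b,\ -R^{-1/2}).$$

The coefficients of linear CG on $J$ from $g_0=e_0$ are determined by the usual relations

$$J_{00}=\frac1{\alpha_0},\qquad J_{jj}=\frac1{\alpha_j}+\frac{\beta_j}{\alpha_{j-1}},\qquad J_{j-1,j}^2=\frac{\beta_j}{\alpha_{j-1}^2}.$$

These give

$$(\alpha_0,\dots,\alpha_{s-1})=\Big(1,\dots,1,R,\frac1{t-1}\Big),\qquad(\beta_1,\dots,\beta_{s-1})=(b,\dots,b,R).$$

The numbers $1/\alpha_j$ are the pivots of $J$. Hence $J$ is positive definite and $\det J=(t-1)/R$. The recurrence in (2.2) yields (2.6), together with $r_{s-1}^2\le1+\mu_1R$.

For $R\ge s$, Gershgorin's theorem and the identity $J^{-1}=\sum_jd_jd_j^T/(d_j^TJd_j)$ give

$$\|J\|\le5,\qquad\operatorname{tr}J^{-1}=\sum_j\alpha_jr_j^2\le\frac{4\mu_1R}b.\tag{2.7}$$

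*Step 2: the residual polynomial.* The residual polynomial after these $s$ steps is $P(\lambda)=\det(I-\lambda J^{-1})$. Obtain $J'$ by deleting the first row and column of $J$, and $J''$ by deleting the last ones as well. The eigenvalues $\theta_i$ of $J$ and $\xi_i$ of $J'$ interlace strictly:

$$\theta_1<\xi_1<\theta_2<\dots<\xi_{s-1}<\theta_s.$$

The Desnanot–Jacobi identity, applied to $J-\xi_iI$, gives

$$|P(\xi_i)|\,|\det(J''-\xi_iI)|=\frac{\prod_jJ_{j-1,j}^2}{\det J}=\frac{b^{s-2}}{t-1}.$$

As $R\to\infty$, we have $J''\to T$ and $J'\to T\oplus(t)$. Since $t$ is an eigenvalue of $T$, every $\xi_i$ tends to an eigenvalue of $T$, and $\det(J''-\xi_iI)\to0$. Thus $|P(\xi_i)|\ge1$ for large $R$.

The same inequality holds at $\xi_0=0$ and $\xi_s=2\theta_s$. The sign of $P(\xi_i)$ is $(-1)^i$.

*Step 3: making the cycle repeat.* Write $e_0^T(J-\lambda I)^{-1}e_0=Q(\lambda)/P(\lambda)$. The zeros of $Q$ are $\xi_1,\dots,\xi_{s-1}$, and $-Q(\theta_i)/P'(\theta_i)>0$.

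Let $0<\rho<1$. By Step 2, each of $P-\rho$ and $P+\rho$ has exactly one zero in each interval $(\xi_{i-1},\xi_i)$, and this zero is simple. There, $P'$ and $Q$ have the same signs as at $\theta_i$. Consequently

$$\frac12\left(\frac Q{P-\rho}+\frac Q{P+\rho}\right)=\sum_{i=1}^{2s}\frac{\nu_i}{\lambda_i-\lambda},\qquad\nu_i>0,\qquad P(\lambda_i)=\pm\rho.$$

The left side differs from $Q/P$ by $\rho^2Q/(P(P^2-\rho^2))$, which is $O(\lambda^{-2s-1})$ at infinity. Comparing expansions gives

$$\sum_i\nu_i\lambda_i^j=e_0^TJ^je_0\qquad(0\le j\le2s-1).$$

These moments determine the CG residual polynomials through degree $s$ and the gradient norms through index $s-1$. So CG on $A=\operatorname{diag}(\lambda_i)$, from $g_0=(\sqrt{\nu_i})_i$, satisfies (2.6) and has $g_s=P(A)g_0$. Every component of $g_s$ is $\pm\rho$ times that of $g_0$. Hence all cycles have the same ratios $r_j$ and multiply $E$ by $\rho^2$.

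Finally, $\lambda_{\max}<2\theta_s\le10$. The smallest $\lambda_i$ lies in $(0,\theta_1)$, so

$$\rho=P(\lambda_{\min})\ge1-\lambda_{\min}\operatorname{tr}J^{-1}.$$

By (2.7), the condition number is at most $C_1R/(1-\rho)$ with $C_1=40\mu_1/b$. Take $\rho=1-C_1R/\kappa$. ∎

**Theorem 2.2:** *For any nondecreasing sequence $\mu_k>1$, the following statements about method (1.5) with exact line search are equivalent.*

*(a) $\inf_k\mu_k/k^2>0$.*

*(b) For some $C$, $\mathcal N(\kappa,\varepsilon)\le C\sqrt\kappa\log(1/\varepsilon)$ for all $\kappa\ge1$ and $0<\varepsilon\le1/2$.*

*(c) For some $C$, $\mathcal N(\kappa,1/2)\le C\sqrt\kappa$ for all $\kappa\ge1$.*

**Proof:** If $\mu_k\ge ck^2$, Lemma 2.1 excludes restarts after iteration $\sqrt{\kappa/c}$. Applying (2.1) to the last cycle proves (b). Clearly (b) implies (c).

Assume (c), and put $c_0=C^{-2}$. For all large $N$,

$$E_N\le E_0/2\quad\text{whenever the condition number is at most }c_0N^2.\tag{2.8}$$

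We first show that $\mu_N/N\to\infty$. Otherwise $\mu_N\le BN$ for some $B$ and infinitely many $N$. Fix $s\ge4$, and for these $N$ use Lemma 2.3 with $R=BN$ and $\kappa=c_0N^2$. Condition (2.3) holds, so

$$\frac{E_N}{E_0}\ge\left(1-\frac{C_1B}{c_0N}\right)^{2\lceil N/s\rceil}\longrightarrow\exp\left(-\frac{2C_1B}{c_0s}\right).$$

Since $C_1$ is independent of $s$, a large $s$ contradicts (2.8).

We can now fix $q>1$ with $q/(q-1)<\mu_1$, and an integer $m\ge2$ with $\mu_{j+1}>j+1$ for all $j\ge m$. For large $N$, put $s=\lfloor\sqrt{\mu_N}\rfloor$ and

$$w_1=w_{s-1}=\frac s{4\mu_N},\qquad w_0=w_s=\frac{w_1}q,\qquad w_j=q^{\min\{j,\,s-j,\,m\}}\quad(2\le j\le s-2).$$

These masses have the following properties.

- For $j\le m$, they grow by a factor of at least $q$ at each index, so $W_j/w_j<q/(q-1)<\mu_1$.
- For $m<j\le s-m$, the mass $w_j$ is maximal, so $W_j/w_j\le j+1<\mu_{j+1}$.
- For $s-m<j\le s-2$, we have $W_j/w_j\le q^m(j+1)<\mu_{j+1}$ when $N$ is large, because $\mu_k/k\to\infty$.
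- Since $W_{s-1}\ge s/2$, we have $W_{s-1}/(2w_{s-1})\ge\mu_N$.

Also $H\le C_2\mu_N$, where $C_2$ depends only on $q$ and $m$.

If (a) fails, then $\mu_N/N^2\to0$ along a subsequence. For large $N$ in this subsequence, Lemma 2.2 applies with $\kappa=c_0N^2$, and the properties above give (2.3). Therefore

$$\log\frac{E_0}{E_N}\le\frac{5C_2\mu_N}{c_0N^2}\left(\frac Ns+1\right)\longrightarrow0,$$

which again contradicts (2.8). ∎

## 3. The global convergence

We return to general functions and the strong Wolfe line search.

**Assumption 3.1**

(i) The level set $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.

(ii) The gradient is Lipschitz continuous with constant $L$ on a neighborhood of $\Omega$.

Write $\Delta=f(x_0)-\min f$.

### 3.1. A sufficient condition

The usual argument by contradiction bounds $\|d_k\|^2$ by a multiple of $\mu_k$ and applies the condition of Zoutendijk (1970). It needs $\sum1/\mu_k=\infty$, which excludes every sequence satisfying Theorem 2.2(a). We obtain more from the fact that a short step produces a small PRP or HS coefficient. This is the observation behind Property (∗) of Gilbert and Nocedal (1992).

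**Theorem 3.1:** *Under Assumption 3.1, method (1.5) with the strong Wolfe line search and any $0<\delta<\sigma<1$ satisfies*

$$\min_{0\le k\le N}\|g_k\|^2\le\frac{32L\Delta}{\delta(1-\sigma)S_N}.\tag{3.1}$$

*In particular, if $S_\infty=\infty$, then either some $g_k$ vanishes or $\liminf\|g_k\|=0$.*

**Proof:** We may assume that $\gamma=\min_{k\le N}\|g_k\|$ is positive. Put $c=(1-\sigma)/2$. By (1.4) and (1.6), $d_k^Ty_k\ge c\|g_k\|^2$. Thus

$$1\le\frac{r_k\|y_k\|}{c\|g_k\|},\qquad|\beta_{k+1}|\le\frac{\|g_{k+1}\|\|y_k\|}{c\|g_k\|^2}.$$

From (1.2) and $\|y_k\|\le L\alpha_k\|d_k\|$, it follows that

$$r_{k+1}\le1+\frac{r_k\|y_k\|}{c\|g_k\|}\le\frac{2L\alpha_kr_k^2}c.$$

Substitution in (1.3), with (1.6), gives

$$f(x_k)-f(x_{k+1})\ge\frac{\delta c}{4L}\,q_k,\qquad q_k=\|g_k\|^2\frac{r_{k+1}}{r_k^2}.\tag{3.2}$$

Set $a_k=\gamma\|d_k\|/\|g_k\|^2$. Then $a_0\le1$, and (1.5) implies $a_k\le1+\mu_k/a_{k-1}$ for $k\le N$. Call $k$ *large* if $a_k>2\sqrt{\mu_{k+1}}$. A large index satisfies $a_{k-1}a_k\le2\mu_k$, so its predecessor is not large. Pairing each large index with its predecessor gives

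$$\prod_{k<m}a_k\le\prod_{k<m}2\sqrt{\mu_{k+1}}\qquad(1\le m\le N).$$

We have $r_0=1$, $r_m\ge1/2$ and $\|g_k\|^2/r_k\ge\gamma^2/a_k$. Hence

$$\prod_{k<m}q_k=r_m\prod_{k<m}\frac{\|g_k\|^2}{r_k}\ge\prod_{k<m}b_k,\qquad b_k=\frac{\gamma^2}{4\sqrt{\mu_{k+1}}}.$$

The partial sums of $\log(q_k/b_k)$ are therefore nonnegative, and $b_k$ is nonincreasing. As in Weyl's majorization inequality, summation by parts yields

$$\sum_{k<N}(q_k-b_k)\ge\sum_{k<N}b_k\log\frac{q_k}{b_k}\ge0.$$

So $\sum_{k<N}q_k\ge\gamma^2S_N/4$. Summing (3.2) proves (3.1). ∎

### 3.2. A matching example

**Theorem 3.2:** *There is an absolute constant $\mu_*$ with the following property. Let $\delta\le1/2$, and suppose that $\mu_{k_0}\ge\mu_*$ for some $k_0\ge1$. For every $N\le\infty$ with $S_N<\infty$, there are a function $f:\mathbb R^3\to\mathbb R$, with bounded level sets and globally Lipschitz gradient, and a strong Wolfe run of method (1.5) such that*

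$$L\le C,\qquad\Delta\le C(1+S_N),\qquad\|g_k\|\ge1/C\quad\text{for all integers }0\le k\le N.$$

*The constant $C$ depends only on $k_0$. Each of the first $N$ steps ends at a strict local minimizer along its search line.*

**Proof:** We prescribe the gradients, directions and points, and then fit a function to them. Every step will satisfy $g_k^Td_{k-1}=0$. Then $g_k^Td_k=-\|g_k\|^2$, the PRP and HS coefficients agree, and both (1.4) and the second test in (1.5) hold.

*Step 1: a block of six directions.* For small $\eta>0$, let $\Sigma(\eta)$ be the pair

$$g=(1,2,\zeta_0),\qquad d=-(11/2,\ 1,\ 1/\eta),$$

where $\zeta_0$ is the root near zero of $\zeta_0=\eta(\zeta_0^2-5/2)$. This equation says that $g^Td=-\|g\|^2$.

Starting from $\Sigma(\eta)$ and using local indices, write

$$g_j=(1,t_j,\zeta_j),\qquad d_j=-(B_j,T_j,Z_j/\eta),\qquad X_j=(B_j,T_j,Z_j).$$

For given $t_1,\dots,t_6$, the orthogonality condition and the PRP update become

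$$\zeta_j=-\eta\,\frac{B_{j-1}+t_jT_{j-1}}{Z_{j-1}},\qquad\beta_j=\frac{t_j(t_j-t_{j-1})+\zeta_j(\zeta_j-\zeta_{j-1})}{1+t_{j-1}^2+\zeta_{j-1}^2},$$

$$X_j=(1,t_j,\eta\zeta_j)+\beta_jX_{j-1}.$$

These formulas extend smoothly to $\eta=0$, where every $\zeta_j$ vanishes. There they have the following solution.

| $j$ | $t_j$ | $\beta_j$ | $X_j$ |
|---|---|---|---|
| 0 | $2$ | | $(11/2,\ 1,\ 1)$ |
| 1 | $1/3$ | $-1/9$ | $(7/18,\ 2/9,\ -1/9)$ |
| 2 | $-3$ | $9$ | $(9/2,\ -1,\ -1)$ |
| 3 | $2$ | $1$ | $(11/2,\ 1,\ -1)$ |
| 4 | $1/3$ | $-1/9$ | $(7/18,\ 2/9,\ 1/9)$ |
| 5 | $-3$ | $9$ | $(9/2,\ -1,\ 1)$ |
| 6 | $2$ | $1$ | $(11/2,\ 1,\ 1)$ |

At this solution,

$$\partial_{t_1}\beta_1=-\tfrac4{15},\qquad\partial_{t_1}\beta_2=-\tfrac{27}{10},\qquad\partial_{t_2}\beta_2=-\tfrac{57}{10},\qquad\partial_{t_2}\beta_3=\tfrac25,$$

and the same values hold with all indices increased by three. It follows that

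$$\partial_{t_1}X_6=\left(\tfrac{57}4,-6,\tfrac{21}{10}\right),\quad\partial_{t_2}X_6=\left(\tfrac5{12},\tfrac23,-\tfrac7{30}\right),\quad\partial_{t_4}X_6=\left(-\tfrac{57}4,6,\tfrac{21}{10}\right).$$

The determinant of these vectors is $252/5\neq0$. By the implicit function theorem, we can choose $t_1,t_2,t_4$ as smooth functions of $(\eta,\lambda)$ near $(0,1)$ so that $X_6=(11/2,1,1/\lambda)$. Since $\zeta_6$ is small and $g_6^Td_6=-\|g_6\|^2$, the block leads from $\Sigma(\eta)$ exactly to $\Sigma(\lambda\eta)$.

*Step 2: the step lengths.* Use coordinates $x=(v,u,z)$, and take $\alpha_j=\eta a_j$ for $0\le j\le5$. The $j$th displacement is $-a_j(\eta B_j,\eta T_j,Z_j)$. For the tabulated values and $a^*=(2,9,4,2,9,4)$,

$$\sum a_j^*T_j=\sum a_j^*Z_j=0,\qquad\sum a_j^*B_j=65>60=\tfrac12\sum a_j^*\|g_j\|^2.\tag{3.3}$$

The corresponding $z$-coordinates are $0,-2,-1,3,5,4,0$.

The vectors $(T_0,Z_0)$ and $(T_3,Z_3)$ are independent, so we can prescribe $\sum a_jT_j$ and $\sum a_jZ_j$ by adjusting $a_0$ and $a_3$. We define two kinds of block at *level* $\eta$. Both start at $(u,z)=(0,\sqrt\eta)$.

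- A *loop* leads from $\Sigma(\eta)$ to itself. Adjust $a^*$ so that both sums vanish. The block returns to the same $(u,z)$.
- A *transition* leads from $\Sigma(\eta)$ to $\Sigma(\lambda\eta)$. Adjust $3a^*$ so that $\sum a_jT_j=0$ and $\sum a_jZ_j=\sqrt\eta-\sqrt{\lambda\eta}$. The block ends at $(0,\sqrt{\lambda\eta})$.

Fix $\lambda<1$ close to $1$, then fix a small $\eta_0>0$, and put $\eta_i=\lambda^i\eta_0$. By continuity and (3.3), both kinds of block have positive step lengths at every level $\eta_i$, and

$$\sum a_jB_j\ge\tfrac12\sum a_j\|g_j\|^2.\tag{3.4}$$

Each level uses eleven points of the $(u,z)$-plane: the common start and five intermediate points for each kind of block. They have the form

$$P_{i,m}=\big(O(\eta_i),\ z_m^*+c_m\sqrt{\eta_i}+O(\eta_i)\big),\qquad0\le m\le10,\tag{3.5}$$

where $c_m=1+O(1-\lambda)\ne0$. Six of the $z_m^*$ are $0,-2,-1,3,5,4$. The other five are close to $-6,-3,9,15,12$, so all eleven are distinct. The last two components of the gradient prescribed at $P_{i,m}$ are $(t_m^*,0)+O(\eta_i)$, for constants $t_m^*$.

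*Step 3: the function.* We seek $f_0=v+h(u,z)$. Prescribe $h=0$ at the start of every block. Prescribe its values at the intermediate points so that each of the first five steps decreases $f_0$ by exactly $\frac12\alpha_j\|g_j\|^2$. These values are $O(\eta_i)$. The decrease over the whole block is $\eta_i\sum a_jB_j$, so by (3.4) the sixth step also satisfies (1.3).

Choose a smooth compactly supported $h_0$ that equals $t_m^*u$ near each $(0,z_m^*)$. At $P_{i,m}$, its value and gradient differ from the prescribed ones by $O(\eta_i)$. Let $\ell_{i,m}$ be the affine function that corrects both errors.

By (3.5), the discs of radius $c\sqrt{\eta_i}$ about the points $P_{i,m}$ are disjoint if $c$ and $\eta_0$ are small. Let $\chi$ be smooth, supported in the unit disc and equal to $1$ near the origin. Define

$$h(p)=h_0(p)+\sum_{i,m}\chi\left(\frac{p-P_{i,m}}{c\sqrt{\eta_i}}\right)\left(\ell_{i,m}(p)+\|p-P_{i,m}\|^2\right).$$

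The summands have disjoint supports, uniformly bounded second derivatives, and $C^1$ norms $O(\sqrt{\eta_i})$. The series therefore converges in $C^1$, and $\nabla h$ is Lipschitz.

The function $h$ takes all the prescribed values and gradients, and its Hessian at each $P_{i,m}$ is $2I$. Every direction has a nonzero $z$-component, so every step ends at a strict local minimizer along its line.

*Step 4: the order of the blocks.* There is an absolute constant $K$ such that, in every block of level $\eta$,

$$|\beta_j|\,\|d_{j-1}\|^2/\|g_j\|^2<K\eta^{-2}\qquad(1\le j\le6).$$

Put $\mu_*=\max\{2,K\eta_0^{-2}\}$. Start at iteration $k_0$ in the state $\Sigma(\eta_0)$, with $v=0$. When a block begins at iteration $k$ and level $\eta$, use a transition if $\mu_k\ge K(\lambda\eta)^{-2}$, and a loop otherwise.

By induction, $\mu_k\ge K\eta^{-2}$ at the start of every block. Hence (1.5) accepts every coefficient.

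A loop beginning at iteration $k$ has $\eta<\sqrt K\lambda^{-1}\mu_k^{-1/2}$, and there is at most one transition at each level. Every step changes $v$ by $O(\eta)$. So the points $x_k$ with $k_0\le k\le N$ lie in the interior of

$$\mathcal B=[-V,V]\times[-20,20]^2,\qquad V=C'(1+S_N),$$

for a sufficiently large constant $C'$. Set $f=f_0+\operatorname{dist}(\cdot,\mathcal B)^2$. This function has bounded level sets and minimum at least $-V-O(1)$. The Lipschitz constant of its gradient is bounded independently of $N$, and $\|g_k\|\ge1$ for $k_0\le k\le N$.

*Step 5: the first $k_0$ steps.* Choose $g_0\ne0$. For $1\le k\le k_0$, take $g_k$ orthogonal to both $g_{k-1}$ and $d_{k-1}$, and compute $d_k$ by (1.5).

For $k<k_0$, let $\|g_k\|=\|g_{k-1}\|/2$. Whether or not a restart occurs, $r_k^2\le1+r_{k-1}^2/4<4/3$. Since $\mu_{k_0}\ge2$, there is no restart at $k_0$, and

$$r_{k_0}^2=1+r_{k_0-1}^2\|g_{k_0}\|^2/\|g_{k_0-1}\|^2.$$

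Choose $\|g_{k_0}\|$ so that $r_{k_0}$ equals the ratio $\|d\|/\|g\|$ of $\Sigma(\eta_0)$. After a common scaling and orthogonal transformation of these initial vectors, $(g_{k_0},d_{k_0})=\Sigma(\eta_0)$.

Define the earlier points backwards by $x_k=x_{k+1}-\alpha_kd_k$. The direction $d_{k_0-1}$ is parallel to $d_{k_0}+g_{k_0}$, which has a nonzero $u$-component. A large $\alpha_{k_0-1}$, followed by suitable small step lengths, therefore gives distinct points with $|u|>20$.

Using cutoff functions in small disjoint balls about these points, modify $f$ to have gradient $g_k$, Hessian $I$ and value $f(x_{k+1})+\alpha_k\|g_k\|^2$ at $x_k$. The initial steps then have all the required properties.

Enlarge $C'$ so that these balls lie in $|v|<V$. The modifications are then independent of $N$. Only finitely many restart patterns can occur before $k_0$, so all constants depend only on $k_0$. ∎

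For $S_N\ge1$, this example matches (3.1) up to a factor depending only on $\delta$, $\sigma$ and $k_0$. If $S_\infty<\infty$, then $\mu_k\to\infty$, so a suitable $k_0$ exists and we may take $N=\infty$. Adding the squares of further variables extends the example to higher dimensions. This proves the following.

**Corollary 3.1:** *Let $n\ge3$, $0<\delta\le1/2$ and $\delta<\sigma<1$. Method (1.5) reaches a stationary point or satisfies $\liminf\|g_k\|=0$, for every function obeying Assumption 3.1 and every choice of strong Wolfe steps, if and only if $\sum\mu_k^{-1/2}=\infty$.*

## 4. Modified versions of the OPRP and the OHS methods

Theorem 2.2 limits how slowly the threshold may grow, and Corollary 3.1 limits how quickly. Both requirements are met by

$$\mu_k=\mu k^2,\qquad\mu>1.\tag{4.1}$$

With this choice, Theorem 3.1 gives, under Assumption 3.1 and for any $0<\delta<\sigma<1$,

$$\min_{k\le N}\|g_k\|^2\le\frac{32\sqrt\mu\,L\Delta}{\delta(1-\sigma)\log(N+1)}.\tag{4.2}$$

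On a strictly convex quadratic with exact line search, Lemma 2.1 excludes restarts after iteration $\sqrt{\kappa/\mu}$. The method therefore terminates within $n+\sqrt{\kappa/\mu}$ steps, and (2.1) gives

$$E_k\le4e^{4/\sqrt\mu}\,e^{-4k/\sqrt\kappa}E_0.$$

This is the classical bound up to a constant factor. The exponent in (4.1) and the slow rate in (4.2) are both forced.

**Corollary 4.1:** *Let $0<\delta\le1/2$ and $\delta<\sigma<1$.*

*(i) Among the thresholds $\mu_k=\mu k^p$ with $\mu>1$ and $p\ge0$, only $p=2$ gives both the bound of Theorem 2.2(b) and the global convergence of Corollary 3.1.*

*(ii) For every nondecreasing threshold satisfying Theorem 2.2(b), there is $c>0$ such that, for each $N\ge2$, some strong Wolfe run on a function of three variables obeying Assumption 3.1 has*

$$\min_{k\le N}\|g_k\|^2\ge\frac{cL\Delta}{\log N}>0.$$

**Proof:** Theorem 2.2 requires exactly $p\ge2$, and Corollary 3.1 requires exactly $p\le2$. For (ii), Theorem 2.2 gives $\mu_k\to\infty$ and $S_N=O(\log N)$. The claim follows from Theorem 3.2. ∎

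## 5. Numerical example

The slow convergence of Theorem 2.1 can be seen in a calculation done by hand in exact arithmetic. Take $f(x)=\frac12x^TAx$ with

$$A=\begin{pmatrix}1&-4&0\\-4&33&-4\\0&-4&1\end{pmatrix},\qquad x_0=(17,4,16)^T.$$

Exact line search gives

$$g_0=(1,0,0)^T,\quad g_1=(0,4,0)^T,\quad d_1=(-16,-4,0)^T,\quad x_2=\tfrac{16}{17}(16,4,17)^T.$$

Since $r_1^2=17$, OPRP and OHS with $\mu=10$ restart at $x_2$, which is a scaled mirror image of $x_0$. The pattern repeats, so

$$\|g_{2j}\|=(16/17)^j,\qquad\|g_{2j+1}\|=4(16/17)^j.$$

With $\mu_k=10k^2$ we have $\mu_2=40>17$, and no restart occurs. Table 1 uses the stopping rule of Yousif et al. (2022).

**Table 1.** Iterations needed to reach $\|g_k\|\le10^{-6}$.

| Method | Iterations |
|---|---|
| PRP and HS | 3 |
| OPRP and OHS with $\mu=10$ | 456 |
| Method (1.5) with $\mu_k=10k^2$ | 3 |

## 6. Conclusions

With exact line search and $\kappa\ge150\mu$, OPRP and OHS have worst-case complexity of order $(\kappa/\sqrt\mu)\log(1/\varepsilon)$ on quadratics. A prescribed nondecreasing threshold restores the $\sqrt\kappa$ bound exactly when it grows at least quadratically. For $n\ge3$ and $\delta\le1/2$, method (1.5) remains globally convergent under Assumption 3.1 exactly when $\sum\mu_k^{-1/2}$ diverges. The threshold $\mu k^2$ has both properties, but every threshold with both has at best a logarithmic worst-case rate on nonconvex functions.

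These results do not cover thresholds chosen adaptively from the iterates. The nonconvex example has a Lipschitz gradient and uses local minimizers along the search lines. We have not settled the corresponding question in two variables, for smoother functions, or for global line minimization.
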